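# Generalized Fisher Information and Visible Singularities in Analytic Random Coefficient Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A parameter with zero Fisher information may be estimable at a polynomial rate, or only at a much slower one. This paper gives a primitive criterion that separates the two cases. It covers random coefficient models with a known real analytic structural function, a bounded and compactly supported density of heterogeneity, and bounded exogenous regressors with a known density. The outcome may be continuous, binary or mixed logit. A moment of heterogeneity can have positive generalized Fisher information only if its analytic singularities at interior types are *visible*, that is, aligned with the gradient of an observed outcome. Apart from boundary cases, the converse holds under a rank condition and, for binary outcomes, a condition on the range of the thresholds. One minimum distance estimator then attains a polynomial rate for all such moments. For a population share with an analytic boundary, a single invisible interior marginal type forces a logarithmic rate. Its exact order is obtained under the rank condition when thresholds, if any, cover the range of the outcome. Applications concern treatment effects, welfare losses and willingness to pay.

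**Keywords:** Irregular identification; Generalized Fisher information; Random coefficients; Wave front set.

**JEL classification:** C14; C21; C25

## 1. Introduction

Many of the parameters that models with nonparametric heterogeneity are built to deliver have zero Fisher information. This rules out regular root-$n$ estimation (Chamberlain 1986), but it leaves open whether the parameter can be learned from a sample of realistic size. An error of order $n^{-1/3}$ is halved by collecting eight times as many observations. Halving an error of order $1/\log n$ requires squaring their number.

Escanciano (2019) proposed a generalized Fisher information, indexed by an order $\rho\geq1$, to grade irregular parameters. When it vanishes at every finite order, no polynomial rate is possible. His sufficient condition for positivity uses the singular value decomposition of the score operator, which is seldom available. He left two questions open. Which primitive conditions make the generalized information positive or zero in economic models? And how do those conditions translate into attainable rates?

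This paper answers the first question for analytic random coefficient models, and answers the second at the level of polynomial versus slower rates. An individual of type $\alpha\in\mathbb R^d$ facing regressors $x$ has response $m(x,\alpha)$, which may be nonlinear in both arguments. Types have a bounded density $\lambda$ with compact support, and the regressors vary over a bounded open set that may be arbitrarily small. The parameter is $\phi(\lambda)=\mathbb E[r(\alpha)]$.

The criterion compares two sets of pairs $(\alpha,\xi)$, each consisting of a type and a direction.

- The *analytic wave front set* of $r$ records where, and in which directions, $r$ fails to be analytic. It does not depend on the model.
- The *visible set* consists, for a scalar continuous outcome, of the pairs with $\xi$ proportional to $\nabla_\alpha m(x,\alpha)$ for some observed $x$. It does not depend on the parameter.

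Theorem 4.1 shows that inclusion of the first set in the second, over interior types, is necessary for positive generalized information. Under a rank condition and a support condition it is also sufficient, apart from boundary cases. Corollary 4.1 gives an exact equivalence once the regressors may be trimmed and the support of the types may vary.

For a population share $\mathbb P(s(\alpha)\leq s_0)$, the criterion is a local form of rank invariance. Near each marginal type, the index $s$ must order individuals, to first order, as the outcome does in some observed environment, or in the reverse order. The environment may change from one marginal type to the next. If this fails at one interior marginal type, no estimator is more accurate than a power of $1/\log n$ (Theorem 4.2).

The criterion is semiparametric: it gives polynomial rates for particular functionals when $\lambda$ itself is severely ill-posed, or even unidentified. It also distinguishes parameters that look alike. In the linear demand model of Section 5.2, the distribution of compensating variation has a polynomial rate if the regressors cover the compensated budgets. For a normal good with marginal budget share below one, the distribution of deadweight loss has a logarithmic minimax rate, although its mean has a polynomial one.

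The results do not give the best polynomial exponent. Remark 2 explains why the wave front set cannot determine it.

Section 2 reviews related work, and Section 3 describes the model and three examples. Section 4 states the general results, and Section 5 applies them. Section 6 concludes. Proofs are in the Appendix.

## 2. Literature Review

Van der Vaart (1991) characterized positive information through the range of the adjoint score operator. Khan and Tamer (2010) studied irregular identification and its consequences for rates. Escanciano (2020) used the range condition to show that distribution functions and quantiles of heterogeneity are irregular in many structural models. Argañaraz and Escanciano (2026) describe the range in latent variable models. These range conditions separate root-$n$ from slower rates, and do not separate the slower rates from each other.

Donoho and Liu (1991) and Polyanskiy and Wu (2021) show that a modulus of continuity determines the minimax rate of a linear functional in a convex model. The latter evaluate it in several problems by complex analysis. The difficulty addressed here is to bound such a modulus for a general functional and a general analytic structural function.

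Rates for the density of random coefficients are known when the index is linear. See Hoderlein, Klemelä and Mammen (2010) and Gautier and Kitamura (2013) for regressors with large support, and Hohmann and Holzmann (2016) and Gaillac and Gautier (2022) for limited support. Minimum distance estimation in these models goes back to Beran and Millar (1994).

The tools come from integral geometry and microlocal analysis. Visibility of singularities is a standard notion in tomography (Quinto 1993). The rank condition used below is the Bolker condition of Guillemin and Sternberg (1977). Under it, Boman and Quinto (1987) and, in far greater generality, Mazzucchelli, Salo and Tzou (2023) prove uniqueness theorems for analytic Radon transforms. Identification in the present models is essentially a consequence of their work, and I do not claim it as new. Those theorems are qualitative. Caro, Dos Santos Ferreira and Ruiz (2014) obtain logarithmic stability for the classical Radon transform with restricted data, and Koch, Rüland and Salo (2021) study instability caused by microlocal smoothing.

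The proofs adapt Sjöstrand's (1982) wave packet methods, including the subharmonicity argument behind the microlocal Holmgren theorem. The idea of propagating smallness at low frequencies appears, for wave equations, in Lebeau (1992) and Laurent and Léautaud (2019). To my knowledge, the characterization of the individual functionals that admit a polynomial rate is new, even for the linear model with bounded regressors.

## 3. Setting and Examples

The unobserved type $\alpha$ lies in a compact set $K\subset\mathbb R^d$ with nonempty interior $K^\circ$. The regressor $X$ lies in a bounded open set $\mathcal X\subset\mathbb R^k$, and the response $m(x,\alpha)$ lies in $\mathbb R^q$. The data are $n$ independent copies of $Z$, generated by one of three designs.

- **(a) Continuous outcome.** $Z=(X,Y)$, with $Y=m(X,\alpha)$.
- **(b) Binary outcome.** $q=1$ and $Z=(X,V,Y)$, with $Y=1(m(X,\alpha)\leq V)$. The threshold $V$ lies in a bounded open interval $\mathcal V$.
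- **(c) Mixed logit.** As in (b), but $Y=1(m(X,\alpha)+U\leq V)$, with $U$ standard logistic.

Fix an integer $\ell\geq0$ and a bound $B$. Let $\|\lambda\|_{(\ell)}$ be the largest essential supremum on $\mathbb R^d$ of the absolute weak derivatives of $\lambda$ of order at most $\ell$. The parameter space $\Lambda$ is the set of probability densities that vanish off $K$ and satisfy $\|\lambda\|_{(\ell)}\leq B$. The case $\ell=0$ imposes no smoothness. Call $\lambda_0\in\Lambda$ *interior* if $\|\lambda_0\|_{(\ell)}<B$ and $\lambda_0$ is bounded away from zero on compact subsets of $K^\circ$. The parameter of interest is $\phi(\lambda)=\int r\lambda$.

**Assumption 1**:

(i) $m$ is known and real analytic near $\overline{\mathcal X}\times K$, where the matrix $\partial_\alpha m$ has rank $q$.

(ii) The density of $X$, or of $(X,V)$, is known, positive and continuously differentiable on $\mathcal X$, or on $\mathcal X\times\mathcal V$. This vector, $\alpha$ and $U$ are independent.

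(iii) $\Lambda$ has an interior element.

(iv) $r$ is bounded and measurable near $K$, and $\int_K|r(\alpha+h)-r(\alpha)|\,d\alpha=O(|h|^{\varsigma})$ for some $\varsigma>0$.

Part (iv) covers Hölder functions and indicators of sets with Lipschitz boundary. Outside a neighborhood of $K$, extend $r$ in any bounded way.

Let $\mathbb P_\lambda$ be the law of $Z$, and define $\mathbb P_b$ for any integrable $b$ on $K$ by linearity. The score $Sb$ at $\lambda_0$ is the density, with respect to $\mathbb P_{\lambda_0}$, of the absolutely continuous part of $\mathbb P_b$. Its norm $\|Sb\|$ is that of $L_2(\mathbb P_{\lambda_0})$. Write $\dot\phi(b)=\int rb$.

**Definition (Generalized Fisher Information)**: For $1\leq\rho<\infty$,
$$
I_{\phi,\rho}(\lambda_0)=\inf\left\{\frac{\|Sb\|^2}{|\dot\phi(b)|^{2\rho}}:\ \lambda_0+b\in\Lambda,\ \dot\phi(b)\neq0\right\}.
$$

This is Escanciano's (2019) ratio, with the infimum taken over admissible perturbations. Some restriction on their size is needed, as in his Theorem 4.4(ii). Over their linear span one could rescale to $|\dot\phi(b)|=1$, and $\rho$ would play no role.

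**Definition (Polynomial Rate)**: An estimator $\hat\phi$ has a polynomial rate on $\Lambda'\subset\Lambda$ if $\sup_{\lambda\in\Lambda'}\mathbb E_\lambda|\hat\phi-\phi(\lambda)|=O(n^{-\kappa})$ for some $\kappa>0$.

All upper bounds use one estimator. For a signed measure $\nu$, let $\|\nu\|_{BL}$ be the supremum of $|\int g\,d\nu|$ over 1-Lipschitz functions with $|g|\leq1$. Let $\mathbb P_n$ be the empirical measure. Fix a sequence that is $L_1$-dense in $\Lambda$, and let $\hat\lambda$ be its first element satisfying
$$
\|\mathbb P_{\hat\lambda}-\mathbb P_n\|_{BL}\leq\inf_{\lambda\in\Lambda}\|\mathbb P_\lambda-\mathbb P_n\|_{BL}+1/n .
$$
This estimator does not depend on $r$ and has no bandwidth.

**Example 1**: *Gains from a Treatment*. In design (a), let $m(x,\alpha)=\alpha_1+g(x,\alpha_2,\ldots,\alpha_d)$. The effect of moving from $x_0$ to $x_1$ is $s(\alpha)=m(x_1,\alpha)-m(x_0,\alpha)$, assumed analytic near $K$. The parameters are its moments and the share of individuals who gain. ▲

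**Example 2**: *Welfare Losses*. In design (a), demand at price $p$ and income $w$ is $\alpha_1-\alpha_2p+\alpha_3w$, as in Hausman (1981), with all three coefficients random. The parameters are the distributions of the compensating variation and of the deadweight loss from a tax. ▲

**Example 3**: *Marginal Willingness to Pay*. In design (b), a respondent values a project of size $x$ at $m(x,\alpha)=\alpha_1x^{\alpha_2}$ and faces a bid $V\in(0,v_{\max})$. The parameter is the distribution of the marginal value $\partial_xm(x_0,\alpha)$. Some types may accept every bid, in which case $\lambda$ need not be identified. ▲

## 4. Information and Visibility

### 4.1. Singular and Visible Directions

For $\tau\geq1$ and $a,\xi\in\mathbb R^d$, define a wave packet and the associated transform by
$$
p_{\tau,a,\xi}(\alpha)=e^{i\tau\xi\cdot(\alpha-a)-\tau|\alpha-a|^2/2},\qquad T_\tau u(a,\xi)=\int p_{\tau,a,\xi}(\alpha)\,u(\alpha)\,d\alpha .
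$$

**Definition (Analytic Wave Front Set)**: A pair $(\alpha_0,\xi_0)$ with $\xi_0\neq0$ lies outside $WF(r)$ if, for some $c,C>0$, the bound $|T_\tau r(a,\xi)|\leq Ce^{-c\tau}$ holds for all $\tau\geq1$ and all $(a,\xi)$ in a neighborhood of $(\alpha_0,\xi_0)$.

The set $WF(r)$ is closed in $\mathbb R^d\times(\mathbb R^d\setminus\{0\})$ and is a cone in $\xi$. It has no point over $\alpha_0$ iff $r$ agrees almost everywhere near $\alpha_0$ with an analytic function (Sjöstrand 1982, Section 6).

Put $\mathcal Y=\mathcal V$ in design (b), and $\mathcal Y=\mathbb R^q$ otherwise. In designs (a) and (b), the *visible set* is
$$
\Gamma=\{(\alpha,\partial_\alpha m(x,\alpha)^\top t):\ \alpha\in K,\ x\in\overline{\mathcal X},\ t\neq0,\ m(x,\alpha)\in\overline{\mathcal Y}\}.
$$

**Definition (Rank Condition)**: The rank condition holds at $(x,t,\alpha)$ if the map
$$
\beta\mapsto\big(m(x,\beta),\ \partial_xm(x,\beta)^\top t\big)
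$$
has a Jacobian of rank $d$ at $\alpha$, and takes its value at $\alpha$ at no other point of $K$.

For a scalar outcome, this says that an individual's response and marginal effects at $x$ determine her type. Define
$$
\Gamma_*=\{(\alpha,\partial_\alpha m(x,\alpha)^\top t):\ \alpha\in K,\ x\in\mathcal X,\ t\neq0,\ m(x,\alpha)\in\mathcal Y,\ \text{the rank condition holds at }(x,t,\alpha)\}.
$$
In designs (a) and (b), the *strictly visible set* is $\Gamma_+=\Gamma_*$. In design (c) the logistic error smooths every singularity, and I set $\Gamma=\Gamma_+=\emptyset$.

One more set is needed when the thresholds do not reach every type. Call a function $\psi$, twice continuously differentiable near $K$, a *sweep* if $(\alpha,\nabla\psi(\alpha))\in\Gamma_*$ whenever $\alpha\in K$ and $\psi(\alpha)\geq0$. The *accessible set* $\Omega$ is the union of the sets $\{\alpha\in K:\psi(\alpha)\geq0\}$ over all sweeps.

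**Assumption 2**: The rank condition holds for all $x\in\mathcal X$, $t\neq0$ and $\alpha\in K$. In design (b), $m(\overline{\mathcal X}\times K)\subset\mathcal V$.

Under Assumption 2, $t\cdot m(x,\cdot)$ plus a large constant is a sweep, so $\Omega=K$. Moreover, $\Gamma$ and $\Gamma_+$ then differ only through boundary values of $x$.

### 4.2. The Characterization

**Theorem 4.1** *Let Assumption 1 hold.*

*(i) Suppose that every $(\alpha,\xi)\in WF(r)$ with $\alpha\in K$ belongs to $\Gamma_+$, and that $r$ is constant on a neighborhood of $K\setminus\Omega$. Then $\inf_{\lambda_0\in\Lambda}I_{\phi,\rho}(\lambda_0)>0$ for some finite $\rho$, and $\phi(\hat\lambda)$ has a polynomial rate on $\Lambda$.*

*(ii) Suppose that some $(\alpha,\xi)\in WF(r)$ with $\alpha\in K^\circ$ lies outside $\Gamma$, and let $\lambda_0$ be interior. Then $I_{\phi,\rho}(\lambda_0)=0$ for every finite $\rho$. No estimator has a polynomial rate on any $\|\cdot\|_{(\ell)}$-neighborhood of $\lambda_0$ in $\Lambda$.*

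Neither hypothesis involves $\ell$, so no finite amount of smoothness of $\lambda$ moves a parameter from (ii) to (i). Part (ii) needs no rank condition.

Under Assumption 2, the cases left undecided involve only the boundary of $K$ or of $\mathcal X$. They disappear if positivity is required to be robust to both boundaries.

**Corollary 4.1** *Let $\mathcal A\subset\mathbb R^d$ be open. Let Assumptions 1 and 2 hold for every compact $K\subset\mathcal A$ with nonempty interior, with $B$ allowed to depend on $K$. Consider the following property.*

*(P) For each such $K$ there is a nonempty open set $\mathcal X'$, with closure in $\mathcal X$, such that the model conditional on $X\in\mathcal X'$ has $I_{\phi,\rho}(\lambda_0)>0$ for some finite $\rho$ and some interior $\lambda_0$.*

*In designs (a) and (b), (P) holds iff every $(\alpha,\xi)\in WF(r)$ with $\alpha\in\mathcal A$ satisfies $\xi=\partial_\alpha m(x,\alpha)^\top t$ for some $x\in\mathcal X$ and some $t$. In design (c), (P) holds iff $r$ agrees almost everywhere on $\mathcal A$ with a real analytic function.*

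Under Assumption 2, then, every analytic moment has a polynomial rate, however little the regressors vary. In the mixed logit this includes choice probabilities at thresholds far outside $\mathcal V$. On the other hand, smoothing an indicator with a compactly supported kernel does not restore a polynomial rate if the result is nonanalytic somewhere in $K^\circ$.

**Remark 1**: The condition involving $\Omega$ cannot simply be dropped. If $m=\alpha_1+\alpha_2^2x$ and $K$ is symmetric in $\alpha_2$, then $r=\alpha_2$ is analytic but its mean is not identified.

**Remark 2**: The wave front set does not determine the smallest $\rho$. Suppose $(\alpha_0,\xi_0)\notin\Gamma$, with $\alpha_0\in K^\circ$ and $\xi_0\neq0$. The proof of part (ii) shows that positive information of order $\rho$ at an interior $\lambda_0$ implies $T_\tau r(\alpha_0,\xi_0)=O(e^{-c\tau/\rho})$, with $c$ independent of $r$ and $\rho$. The analytic function $r(\alpha)=\sum_{j\in\mathbb Z}e^{-\delta|j|+ij\xi_0\cdot(\alpha-\alpha_0)}$ has $T_\tau r(\alpha_0,\xi_0)\geq(2\pi/\tau)^{d/2}e^{-\delta\tau}$ at integer $\tau$. It therefore requires $\rho\geq c/\delta$, although its wave front set is empty for every $\delta>0$.

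### 4.3. Population Shares

Let $s$ be real analytic near $K$, and write $F_\lambda(s_0)=\int1(s\leq s_0)\lambda$.

**Theorem 4.2** *Let Assumption 1(i)–(iii) hold.*

*(i) Suppose that some $\alpha_0\in K^\circ$ satisfies $s(\alpha_0)=s_0$, $\nabla s(\alpha_0)\neq0$ and $(\alpha_0,\nabla s(\alpha_0))\notin\Gamma$. Then, for some $c>0$ and all large $n$,*
$$
\inf_{\hat F}\sup_{\lambda\in\Lambda}\mathbb E_\lambda|\hat F-F_\lambda(s_0)|\geq c(\log n)^{-\ell-1}.
$$

*For the remaining parts, let $\mathcal J$ be a compact interval, possibly a point, such that $\nabla s\neq0$ on $\mathcal M=\{\alpha\in K:s(\alpha)\in\mathcal J\}$. Put*
$$
R_n=\sup_{\lambda\in\Lambda}\mathbb E_\lambda\sup_{s_0\in\mathcal J}|F_{\hat\lambda}(s_0)-F_\lambda(s_0)|.
$$

*(ii) If $\Omega=K$, then $R_n=O((\log n)^{-\ell-1})$.*

*(iii) If $(\alpha,\nabla s(\alpha))\in\Gamma_+$ for all $\alpha\in\mathcal M$, and $\{\alpha\in K:s(\alpha)\leq\max\mathcal J\}\subset\Omega$, then $R_n=O(n^{-\kappa})$ for some $\kappa>0$.*

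Under Assumption 2, parts (i) and (ii) give the exact minimax order for a share with a smooth boundary and an invisible interior marginal type. The upper bounds carry over, in probability, to any quantile in the interior of $\mathcal J$ at which $F_\lambda$ has a positive derivative.

## 5. Examples

Assumption 1(i)–(iii) is maintained throughout this section.

### 5.1. Gains from a Treatment

In Example 1 every visible direction has a nonzero first coordinate. The intercept cancels from the treatment effect, so the first coordinate of $\nabla s$ is zero. Theorems 4.1 and 4.2 give the following.

**Proposition 5.1** *In Example 1, suppose that $s(\alpha_0)=0$ and $\nabla s(\alpha_0)\neq0$ at some $\alpha_0\in K^\circ$. Then the minimax risk for the share who gain is at least $c(\log n)^{-\ell-1}$. Under Assumption 2, every moment $\mathbb E[s(\alpha)^j]$, $j=1,2,\ldots$, has a polynomial rate.*

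The lower bound holds however large the bounded set $\mathcal X$ is. The upper bound holds even when $x_0$ and $x_1$ lie outside it.

### 5.2. Welfare Losses

The demand model of Example 2 satisfies Assumption 2. Its strictly visible directions are the nonzero multiples of $(1,-p,w)$ with $(p,w)\in\mathcal X$.

Let a tax raise the price from $p_0$ to $p_1$ at income $w_0$. Compensated income solves
$$
w'(p)=\alpha_1-\alpha_2p+\alpha_3w(p),\qquad w(p_0)=w_0 .
$$
The compensating variation is $CV=w(p_1)-w_0$, and the deadweight loss is $DWL=CV-(p_1-p_0)w'(p_1)$. Both are analytic in $\alpha$. Differentiating the equation in $\alpha$ gives
$$
\nabla CV=\int_{p_0}^{p_1}e^{\alpha_3(p_1-p)}\,(1,-p,w(p))\,dp .
$$
This is a positive multiple of the gradient of demand at a weighted average of the compensated budgets.

For the deadweight loss, use $w'''=\alpha_3w''$ and $DWL=-\int_{p_0}^{p_1}(p-p_0)w''(p)\,dp$ to obtain
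$$
DWL=[\alpha_2-\alpha_3(\alpha_1-\alpha_2p_0+\alpha_3w_0)]\,A(\alpha_3),\qquad A(\alpha_3)=\int_0^{p_1-p_0}ve^{\alpha_3v}dv>0 .
$$
The first two partial derivatives are $-\alpha_3A$ and $(1+\alpha_3p_0)A$. They never vanish together, and they are proportional to $(1,-p)$ only if $\alpha_3(p-p_0)=1$. The general theorems now apply.

**Proposition 5.2** *In Example 2:*

*(i) If $\mathcal X$ is convex and contains the compensated budgets $(p,w(p))$, $p_0\leq p\leq p_1$, of all types in $K$, then the distribution function of $CV$ has a polynomial rate in the supremum norm.*

*(ii) If $\alpha_3(p-p_0)\neq1$ for all $\alpha\in K$ and $(p,w)\in\overline{\mathcal X}$, then the minimax risk for $\mathbb P(DWL\leq s_0)$ has exact order $(\log n)^{-\ell-1}$ at every value $s_0$ that $DWL$ takes on $K^\circ$.*

*(iii) The mean of $DWL$ has a polynomial rate.*

The hypothesis of (ii) holds if the marginal budget share $\alpha_3p$ lies in $[0,1)$ for all types, at $p_0$ and at all prices in the support.

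### 5.3. Marginal Willingness to Pay

In Example 3, let $K\subset(0,\infty)^2$, $\overline{\mathcal X}\subset(0,\infty)$ and $x_0>0$. The rank condition holds everywhere, because $\alpha_2=x\,\partial_xm/m$ and $\alpha_1=mx^{-\alpha_2}$. For $s=\partial_xm(x_0,\cdot)$,
$$
\nabla\log s=(1/\alpha_1,\ 1/\alpha_2+\log x_0),\qquad\nabla_\alpha\log m=(1/\alpha_1,\ \log x).
$$
The two gradients are proportional only at $x=x_0e^{1/\alpha_2}$. At that size, willingness to pay equals $e\cdot m(x_0,\alpha)$.

**Proposition 5.3** *In Example 3:*

*(i) Suppose that every $\alpha\in K$ with $s(\alpha)\leq s_1$ satisfies $x_0e^{1/\alpha_2}\in\mathcal X$ and $e\cdot m(x_0,\alpha)<v_{\max}$. Then $F_{\hat\lambda}$ has a polynomial rate uniformly on $[0,s_1]$.*

*(ii) Suppose that some $\alpha\in K^\circ$ has $x_0e^{1/\alpha_2}\notin\overline{\mathcal X}$ or $e\cdot m(x_0,\alpha)>v_{\max}$. Then the minimax risk for $F_\lambda(s(\alpha))$ is at least $c(\log n)^{-\ell-1}$.*

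Both parts follow from Theorem 4.2, since in (i) the function $s_1-s$ is a sweep. Part (i) allows an open set of types who accept every bid.

The result bears on survey design. To learn the distribution of marginal values at $x_0$ at a polynomial rate, it is not enough to vary the project size near $x_0$. For marginal types with $\alpha_2=1/2$, the survey must include projects about 7.4 times as large.

## 6. Conclusions

In analytic random coefficient models that satisfy the rank and support conditions, positivity of the generalized Fisher information is decided, up to boundary cases, by whether the analytic singularities of the functional are visible. For shares this reduces to comparing two gradients, with no need to compute a singular system or a least favorable distribution.

Several problems remain. These include the best exponent for a given visible functional, the boundary cases, unbounded heterogeneity, and structural functions with unknown common parameters.

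## 7. Appendix: Proofs of Main Results

Positive constants $c$ and $C$ may change from line to line. They never depend on $\tau$, or on the quantities $L$ and $b$ introduced below. A quantity is *negligible* if it is $O(e^{-c\tau})$ for $\tau\geq1$, uniformly in the parameters under discussion. Multiplication by a power of $\tau$ preserves negligibility. A *box* is a product of nondegenerate compact intervals. For complex $z$, write $z^2=\sum_jz_j^2$. The total variation norm is $\|\cdot\|_{TV}$.

### 7.1. Invisible Oscillations

**Lemma 7.1** *Let $Q\subset\mathbb R^N$ be a box, and let $\Psi$ and $H$ be holomorphic on its complex $\delta$-neighborhood. Suppose that $\Psi$ is real at real points, that $|\Psi|\leq C_0$, and that*
$$
|H(z)|\leq\exp\{\tau(C_0|\operatorname{Im}z|^2-D(\operatorname{Re}z))\}\quad\text{when }\operatorname{Re}z\in Q,
$$
*for a function $D\geq0$. Suppose also that $D\geq\delta$ on $\partial Q$ and $D+|\nabla\Psi|\geq\delta$ on $Q$. Then $|\int_Qe^{i\sigma\Psi}H|\leq Ce^{-c\tau}$ for all $\sigma\geq\tau\geq1$. The constants depend only on $Q$, $\delta$ and $C_0$.*

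**Proof**: Put $z_\theta(y)=y+i\theta\nabla\Psi(y)$ for $0\leq\theta\leq\theta_0$. If $\theta_0$ is small, Taylor's formula gives $\operatorname{Im}\Psi(z_\theta(y))\geq\theta|\nabla\Psi(y)|^2/2$. After decreasing $\theta_0$, the integrand at $z_\theta(y)$ has modulus at most
$$
\exp\{-\tau(D(y)+\theta|\nabla\Psi(y)|^2/4)\}.
$$
By Stokes' theorem, the integral over $Q$ equals the integral over $z_{\theta_0}(Q)$ plus an integral over $\{z_\theta(y):y\in\partial Q,\ 0\leq\theta\leq\theta_0\}$. The displayed bound is negligible on both sets. ∎

I call $D$ the *damping*. When $\nabla\Psi$ and $D$ depend continuously on parameters, it suffices to check two things on a compact set of parameter values: the boundary of $Q$ is damped, and there is no undamped stationary point. The conclusion then holds uniformly on a neighborhood of that set.

For a smooth compactly supported $\chi:\mathbb R^N\to[0,1]$, define the entire function
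$$
\chi_\tau(z)=(\tau/2\pi)^{N/2}\int e^{-\tau(z-y)^2/2}\chi(y)\,dy .
$$
Splitting the Gaussian into two equal factors gives
$$
|\chi_\tau(z)|\leq2^{N/2}\exp\{\tau|\operatorname{Im}z|^2/2-\tau\operatorname{dist}(\operatorname{Re}z,\operatorname{supp}\chi)^2/4\}.\tag{1}
$$
The same bound holds for $1-\chi_\tau$, with $\operatorname{supp}(1-\chi)$ in place of $\operatorname{supp}\chi$. On $\mathbb R^N$, each derivative of $\chi_\tau$ is bounded uniformly in $\tau$, and $\chi_\tau\to\chi$ uniformly.

Now let $\omega$ be real analytic near $\alpha_0$, with $\xi_0=\nabla\omega(\alpha_0)\neq0$. Take boxes $Q_2$, $Q_1$ and $Q$ centered at $\alpha_0$, each in the interior of the next. Take $\zeta\in C_c^\infty(Q^\circ)$ with $0\leq\zeta\leq1$ and $\zeta=1$ on $Q_1$. Consider
$$
u_\tau(\alpha)=\zeta(\alpha)H_\tau(\alpha)\,e^{i\tau[\omega(\alpha)+(\xi-\xi_0)\cdot\alpha]},\tag{2}
$$
where $H_\tau$ is entire and satisfies the bound (1) with $Q_2$ in place of $\operatorname{supp}\chi$.

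**Lemma 7.2** *Each of the following holds when $Q$ and $|\xi-\xi_0|$ are small enough.*

*(i) $\int u_\tau$ is negligible.*

*(ii) Let $\Theta$ be compact, and let $h(x,\alpha)$ be a vector-valued real analytic function near $\Theta\times\{\alpha_0\}$. Suppose that $\xi_0$ and the rows of $\partial_\alpha h(x,\alpha_0)$ are linearly independent for each $x\in\Theta$. Then the image of $u_\tau\,d\alpha$ under $h(x,\cdot)$ has negligible total variation, uniformly on $\Theta$.*

*(iii) If $\alpha_0\in K^\circ$ and $(\alpha_0,\xi_0)\notin\Gamma$, then $\|\mathbb P_{u_\tau}\|_{TV}$ is negligible.*

**Proof**: The function $u_\tau$ is negligible off $Q_1$, and Lemma 7.1 applies on $Q_1$. This proves (i).

For (ii), the Fourier transform of the image measure at $t$ is $\int e^{i\sigma\Psi}\zeta H_\tau$, where
$$
\sigma=\tau+|t|,\qquad\Psi=\{\tau[\omega+(\xi-\xi_0)\cdot\alpha]+t\cdot h\}/\sigma .
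$$
Linear independence and compactness give $|\nabla\Psi|\geq c$ on a small $Q$, uniformly in $x$, $t$ and $\tau$. The argument for (i) therefore bounds the transform by $Ce^{-c\tau}$.

By Cauchy's estimate on discs of radius $\tau^{-1/2}$, the derivatives of $H_\tau$ of order $j$ are $O(\tau^{j/2})$ at real points. Integration by parts thus also bounds the transform by $C_N\tau^N(1+|t|)^{-N}$ for every $N$. For large $N$, the geometric mean of the two bounds has a negligible integral in $t$. The image measure therefore has a uniformly negligible density, and its support is bounded.

For (iii), consider the designs in turn.

In design (a), apply (ii) with $h=m$ and $\Theta=\overline{\mathcal X}$.

In design (b), take $\Theta=\{x\in\overline{\mathcal X}:\operatorname{dist}(m(x,\alpha_0),\overline{\mathcal V})\leq\delta\}$. By compactness, the independence required in (ii) holds when $\delta$ is small. If $x\notin\Theta$ and $Q$ is small, then $1(m(x,\cdot)\leq v)$ is constant on $Q$ for each $v\in\mathcal V$, and (i) applies.

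In design (c), the choice probabilities are holomorphic and uniformly bounded on a complex neighborhood of $Q$. They can be absorbed into the amplitude in the proof of (i). ∎

### 7.2. Recovering a Wave Packet

**Proposition 7.1** *Let the rank condition hold at $(x_0,t_0,\alpha_0)$, where $x_0\in\mathcal X$. Put $y_0=m(x_0,\alpha_0)$ and $\xi_0=\partial_\alpha m(x_0,\alpha_0)^\top t_0$. There is a box $W=W_t\times W_x$ centered at $(t_0,x_0)$, with $W_x\subset\mathcal X$, that has the following property.*

*Let $\mathcal N$ be an open neighborhood of $(x_0,y_0)$. For $(a,\xi)$ near $(\alpha_0,\xi_0)$ and $\tau\geq1$, there is a smooth function $h$ on $W$, with $\|h\|_{C^2}\leq C\tau^C$, such that $G(x,y)=\int_{W_t}e^{i\tau t\cdot y}h(t,x)\,dt$ satisfies:*

*(i) $p_{\tau,a,\xi}(\alpha)-\int_{W_x}G(x,m(x,\alpha))\,dx$ is negligible, uniformly in $\alpha\in K$;*

*(ii) $G$ is negligible on $(W_x\times m(\overline{\mathcal X}\times K))\setminus\mathcal N$.*

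**Proof**: Write $p=p_{\tau,a,\xi}$, $w=(t,x)$ and $\Phi(w,\alpha)=t\cdot m(x,\alpha)$. The map in the rank condition is $\partial_w\Phi(w_0,\cdot)$. We can therefore split the coordinates as $w=(w',w'')$, with $w'\in\mathbb R^d$, so that $\partial_{w'}\partial_\alpha\Phi(w_0,\alpha_0)$ is invertible. The block $w''$ may be absent. For $\alpha$ and $\beta$ near $\alpha_0$, put
$$
\Delta=\Phi(w,\alpha)-\Phi(w,\beta)=(\alpha-\beta)\cdot\Xi,\qquad\Xi=\int_0^1\partial_\alpha\Phi(w,\beta+\theta(\alpha-\beta))\,d\theta .
$$
Put also $v=\partial_{w'}\Delta$. Then $(w,v,\beta)$ are holomorphic coordinates near $(w,\alpha,\beta)=(w_0,\alpha_0,\alpha_0)$. Let $P(R)$ be the polydisc of radius $R$ about that point in these coordinates. Let $A_0=\pm\det\partial_{w'}\Xi$, with the sign that makes it positive at the center. Fix $R_0$ so that the coordinates and $A_0$ are defined near the closure of $P(2R_0)$.

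Choose boxes $W=W'\times W''$ about $w_0$ and $Q$ about $\alpha_0$ such that:

1. $W\times Q\times Q$ lies in the open polydisc $P(R_0)$.
2. $\partial_w\Phi(w,\alpha)\neq\partial_w\Phi(w,\alpha_0)$ for $w\in W$ and $\alpha\in K\setminus\{\alpha_0\}$.
3. For $w''\in W''$ and $\alpha,\beta\in Q$, the map $w'\mapsto\Xi$ is a diffeomorphism of $W'$ onto a set that contains a fixed ball $\{|\eta-\xi_0|\leq3\delta\}$.

Property 2 follows from the inverse function theorem near $\alpha_0$, and from the rank condition and compactness elsewhere. For property 3, choose $W'$ first and then shrink $W''$ and $Q$.

For an amplitude $A(w,\alpha,\beta)$, define
$$
\mathcal I[A]=(\tau/2\pi)^d\int_{W'}\int_Qe^{i\tau\Delta}A\,p(\beta)\,d\beta\,dw' .
$$
Up to a constant, the inner integral has phase $\xi\cdot\beta-\Phi(w,\beta)$. Its damping is at least $|\beta-a|^2/2$. Property 3 gives the following fact.

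> $(*)$ When $(a,\xi,w'')=(\alpha_0,\xi_0,w_0'')$, an undamped stationary point in $\beta$ requires $\beta=\alpha_0$ and $w'=w_0'$.

In Steps 1 and 2, $(\alpha,a,\xi,w'')$ ranges over a small neighborhood of $(\alpha_0,\alpha_0,\xi_0,w_0'')$.

*Step 1: $p(\alpha)-\mathcal I[A_0]$ is negligible.* Fourier inversion gives
$$
p(\alpha)=(\tau/2\pi)^d\int\!\!\int e^{i\tau(\alpha-\beta)\cdot\eta}p(\beta)\,d\beta\,d\eta ,
$$
and the inner integral has modulus $(2\pi/\tau)^{d/2}e^{-\tau|\eta-\xi|^2/2}$. Let $\chi$ equal one on $\{|\eta-\xi_0|\leq\delta\}$ and vanish off $\{|\eta-\xi_0|\leq2\delta\}$. By (1), inserting $\chi_\tau(\eta)$ causes a negligible error.

The double integral is now absolutely convergent. Restricting $\beta$ to $Q$, and $\eta$ to the image of $W'$ under $\Xi$, causes another negligible error. The substitution $\eta=\Xi$ then gives $\mathcal I[A_0\chi_\tau(\Xi)]$.

It remains to bound $\mathcal I[A_0(1-\chi_\tau(\Xi))]$. For complex $\beta$, we have $|\operatorname{Im}\Xi|\leq C|\operatorname{Im}\beta|$, and $\operatorname{Re}\Xi$ differs from the value of $\Xi$ at $\operatorname{Re}\beta$ by $O(|\operatorname{Im}\beta|^2)$. By (1), the amplitude is admissible in Lemma 7.1, with additional damping where $\Xi$ is near $\xi_0$. When $\alpha=\alpha_0$, the point singled out by $(*)$ has $\Xi=\xi_0$ and is therefore damped. The lemma, applied in $\beta$, completes the step.

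*Step 2: removing $\alpha$ from the amplitude.* Let $\|A\|_R$ be the supremum of a holomorphic $A$ on $P(R)$, where $R_0\leq R\leq2R_0$. Setting the variables $v_j$ to zero one at a time gives
$$
A=A|_{v=0}+\sum_{j=1}^dv_jA^{(j)},\qquad\|A^{(j)}\|_R\leq2\|A\|_R/R_0 .
$$
The first term depends only on $(w,\beta)$. Since $v_je^{i\tau\Delta}=(i\tau)^{-1}\partial_{w_j'}e^{i\tau\Delta}$, integration by parts yields
$$
\mathcal I[A]=\mathcal I[A|_{v=0}]+\mathcal I[\mathcal DA]+\text{terms on }\partial W',\qquad\mathcal DA=\frac i\tau\sum_j\partial_{w_j'}A^{(j)}.
$$
By $(*)$ and Lemma 7.1, the boundary terms are at most $Ce^{-c\tau}\|A\|_{R_0}$.

The derivatives in $\mathcal D$ are taken at fixed $(\alpha,\beta)$. In the coordinates $(w,v,\beta)$ they are vector fields with bounded holomorphic coefficients. Cauchy's estimate therefore gives
$$
\|\mathcal DA\|_{R-\epsilon}\leq C_1\|A\|_R/(\tau\epsilon).
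$$
We may assume that $\tau$ is large. Take $N=\lfloor\tau R_0/(eC_1)\rfloor$ and $\epsilon=R_0/N$. Then $\|\mathcal D^jA_0\|_{R_0}\leq Ce^{-j}$ for all $j\leq N$. Set
$$
g(w,\beta)=\sum_{j<N}(\mathcal D^jA_0)|_{v=0}.
$$
This function is holomorphic on a fixed complex neighborhood of $W\times Q$, and bounded there uniformly in $\tau$. Iterating the integration by parts $N$ times shows that $p(\alpha)-\mathcal I[g]$ is negligible. Shrink $W''$ so that this holds for all $w''\in W''$ and all $\alpha$ in an open neighborhood $O$ of $\alpha_0$.

*Step 3: localization.* Let $\gamma_\tau$ be the probability density on $W''$ proportional to $e^{-\tau(w''-w_0'')^2/2}$. Let $\tilde\chi$ equal one near $w_0'$ and have support in the interior of $W'$. Define
$$
h(w)=(\tau/2\pi)^d\gamma_\tau(w'')\tilde\chi_\tau(w')\int_Qe^{-i\tau\Phi(w,\beta)}g(w,\beta)p(\beta)\,d\beta .
$$
The bound on $\|h\|_{C^2}$ is immediate. Replacing $\tilde\chi_\tau$ by $1-\tilde\chi_\tau$ gives a negligible function, by $(*)$, (1) and Lemma 7.1. Hence (i) holds for $\alpha\in O$.

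For $\alpha\in K\setminus O$, the packet $p(\alpha)$ is negligible. View $\int_We^{i\tau\Phi(w,\alpha)}h(w)\,dw$ as an integral over $W\times Q$. Its boundary is damped. When $a=\alpha_0$, an undamped point has $\beta=\alpha_0$, and there the gradient of the phase in $w$ is nonzero by property 2. Lemma 7.1 completes the proof of (i).

For (ii), view $G(x,y)$ as an integral over $(t,\beta)\in W_t\times Q$, with phase $t\cdot y-\Phi(w,\beta)+\xi\cdot\beta$. Its boundary is damped. When $(a,\xi)=(\alpha_0,\xi_0)$, an undamped stationary point has $w''=w_0''$, and then $w=w_0$ and $\beta=\alpha_0$ by $(*)$. Stationarity in $t$ forces $y=y_0$. There is thus no such point when $(x,y)\notin\mathcal N$, and Lemma 7.1 applies. ∎

Let $\mathcal B$ be the set of real functions $b$ that vanish off $K$ and satisfy $\int|b|\leq2$. Put
$$
\varepsilon(b)=\|\mathbb P_b\|_{BL},\qquad\mathcal B(L)=\{b\in\mathcal B:\varepsilon(b)\leq e^{-L}\},\quad L\geq1 .
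$$

**Lemma 7.3** *Each point of $\Gamma_*$ has a neighborhood in $\mathbb R^{2d}$ on which, for all $b\in\mathcal B$ and $\tau\geq1$,*
$$
|T_\tau b|\leq C\tau^C\varepsilon(b)+Ce^{-c\tau}\quad\text{in designs (a) and (b)},\tag{3}
$$
$$
|T_\tau b|\leq Ce^{C\tau}\varepsilon(b)^c+Ce^{-c\tau}\quad\text{in design (c)}.\tag{4}
$$
*In every design, therefore, $T_\tau b$ is negligible on that neighborhood for $b\in\mathcal B(L)$ and $\tau\leq cL$.*

**Proof**: In designs (a) and (b), multiply $G$ by a fixed smooth function that equals one near $(x_0,y_0)$ and has compact support in $W_x^\circ\times\mathcal Y$. Call the product $\tilde G$. By part (ii) of Proposition 7.1, part (i) remains true for $\tilde G$. Up to a negligible error, $T_\tau b$ is thus the integral with respect to $\mathbb P_b$ of
$$
\tilde G(x,y)/f_X(x)\ \text{ in design (a)},\qquad-y\,\partial_v\tilde G(x,v)/f_{X,V}(x,v)\ \text{ in design (b)} .
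$$
Here $f_X$ and $f_{X,V}$ are the design densities. These functions and their Lipschitz constants are $O(\tau^C)$, which proves (3).

For (4), it suffices by Proposition 7.1(i) to show that
$$
\Big|\int e^{itm(x,\alpha)}b(\alpha)\,d\alpha\Big|\leq Ce^{2|t|}\varepsilon(b)^c\qquad\text{for }x\in W_x,\ t\in\mathbb R.\tag{5}
$$
Let $F_U$ be the logistic distribution function, and put $H(x,v)=\int F_U(v-m(x,\alpha))b(\alpha)\,d\alpha$. This function is bounded and Lipschitz, uniformly in $b$. Testing $\mathbb P_b$ against $yH/f_{X,V}$ times a cutoff shows that $\int H^2\leq C\varepsilon(b)$ on any given compact subset of $\mathcal X\times\mathcal V$. By the Lipschitz property, $|H|\leq C\varepsilon(b)^c$ for $x\in W_x$ and $v$ in an interval about some $v_0\in\mathcal V$.

The function $H(x,\cdot)$ is holomorphic and bounded by 2 on $\{|\operatorname{Im}v|<1\}$. The two-constants theorem extends the bound, with a smaller $c$, to the complex disc $\{|v-v_0|\leq1/2\}$.

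Put $\Pi=F_U(v_0-m(x,\alpha))$ and $z=1-e^{v_0-v}$. Then $F_U(v-m)=\Pi/(1-z(1-\Pi))$. Cauchy's estimate on $\{|z|=1/4\}$ gives $|\int\Pi(1-\Pi)^jb|\leq C4^j\varepsilon(b)^c$. The variable $\varrho=2\Pi-1$ satisfies $|\varrho|\leq\varrho_0<1$ on $\overline{\mathcal X}\times K$, so
$$
\Big|\int\Pi\varrho^jb\Big|\leq C\min\{9^j\varepsilon(b)^c,\ \varrho_0^j\}.
$$
Finally,
$$
\frac{e^{itm}}{\Pi}=\frac{2e^{itv_0}}{1+\varrho}\Big(\frac{1-\varrho}{1+\varrho}\Big)^{it}
$$
is holomorphic in $\varrho$ on the unit disc. For a fixed $\varrho_1\in(\varrho_0,1)$, its $j$th Taylor coefficient is at most $Ce^{2|t|}\varrho_1^{-j}$ in modulus. Choose $\theta\in(0,1)$ with $9^\theta\varrho_0^{1-\theta}<\varrho_1$. Bounding the minimum by the geometric mean with weights $\theta$ and $1-\theta$, and summing over $j$, gives (5). ∎

### 7.3. Propagation to Low Frequencies

Lemma 7.3 controls $b$ in some directions only. The next result shows that, at frequencies up to a multiple of $L$, this control spreads to all directions over the accessible set.

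Call $a_0\in\mathbb R^d$ *resolved* if there are $c,C>0$ such that $|T_\tau b(a,0)|\leq Ce^{-c\tau}$ for all $a$ in a fixed neighborhood of $a_0$, all $L\geq1$, all $b\in\mathcal B(L)$ and all $1\leq\tau\leq cL$. The set $\mathcal U$ of unresolved points is closed. It is contained in $K$, because $b$ vanishes off $K$. Put $\mathsf d(a)=\min\{1,\operatorname{dist}(a,\mathcal U)\}$, with $\mathsf d=1$ if $\mathcal U$ is empty.

**Proposition 7.2** *(i) For each $\epsilon>0$ there are $c,C>0$ such that*
$$
|T_\tau b(a,\xi)|\leq C\exp\{\tau(\epsilon-\mathsf d(a)^2/2)\}\tag{6}
$$
*for all $a\in\mathbb R^d$, $|\xi|\leq1$, $b\in\mathcal B(L)$ and $1\leq\tau\leq cL$.*

*(ii) $\mathcal U\cap\Omega=\emptyset$.*

**Proof**: The entire function $\mathcal G_\tau b(z)=\int e^{-\tau(z-\alpha)^2/2}b(\alpha)\,d\alpha$ satisfies
$$
\mathcal G_\tau b(a+i\xi)=e^{\tau|\xi|^2/2}\,T_\tau b(a,\xi).\tag{7}
$$
Let $M\geq2$ and $\sigma=M\tau/(M-1)$. The convolution identity for Gaussians gives, for $|\xi|\leq1$,
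$$
|T_\tau b(a,\xi)|\leq C_M\tau^{d/2}e^{\tau/(2M-2)}\int e^{-\sigma|a-y|^2/2}\,|T_{M\tau}b(y,0)|\,dy .
$$
Split the integral according to whether $\operatorname{dist}(y,\mathcal U)<\epsilon/2$. The part near $\mathcal U$ is at most $C\exp\{\tau(\epsilon/2-\mathsf d(a)^2/2)\}$.

On the other part, $|T_{M\tau}b(y,0)|\leq Ce^{-c_\epsilon M\tau}$ whenever $M\tau\leq c_\epsilon L$, with $c_\epsilon$ independent of $M$. This follows from compactness when $\operatorname{dist}(y,K)\leq1$, and from the support of $b$ otherwise. Choosing $M$ with $c_\epsilon M\geq1$ and $1/(2M-2)\leq\epsilon/4$ proves (i).

For (ii), suppose that a sweep $\psi$ is nonnegative somewhere on $\mathcal U$. Let $a_0$ maximize $\psi$ over $\mathcal U$, and put $\nu=\nabla\psi(a_0)/|\nabla\psi(a_0)|$. Then $(a_0,\pm\nu)\in\Gamma_*$. Since $\psi$ is twice continuously differentiable, for all small $l$ we have $\psi>\psi(a_0)$ on the open ball of radius $l$ about $a_0+l\nu$. Hence $\mathsf d(a_0+l\nu)\geq l$.

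By Lemma 7.3, we can fix $c_1>0$ and such an $l\leq1$, with $l^2/2\leq c_1$, so that
$$
|T_\tau b(a+x\nu,\pm\nu)|\leq Ce^{-2c_1\tau}\qquad\text{for }|x|\leq l,\ |a-a_0|\leq l,\ b\in\mathcal B(L),\ \tau\leq cL .
$$

Let $0<\gamma\leq l$, $0<\epsilon\leq l$ and $|a-a_0|\leq\epsilon$. Consider the entire function $f(z)=e^{\tau z^2/2}\,\mathcal G_\tau b(a+z\nu)$ of one variable $z=x+iy$. By (7),
$$
|f(z)|=e^{\tau x^2/2}\,|T_\tau b(a+x\nu,y\nu)| .
$$
For $\tau\leq cL$, the following bounds hold on the sides of the rectangle $\{-\gamma\leq x\leq l,\ |y|\leq1\}$:

- on the left side, $|f|\leq2e^{\tau\gamma^2/2}$;
- on the right side, $|f|\leq Ce^{2\epsilon\tau}$, by (6);
- on the top and bottom, $|f|\leq Ce^{-c_1\tau}$.

The harmonic function
$$
\mathcal H(z)=\sin\frac{\pi(x+\gamma)}{l+\gamma}\,\cosh\frac{\pi y}{l+\gamma}\Big/\cosh\frac\pi{l+\gamma}
$$
vanishes on the vertical sides and is at most one on the others. The maximum principle for $\log|f|$ gives
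$$
\log|f(0)|\leq C+\tau\{\gamma^2/2+2\epsilon-c_1\mathcal H(0)\},\qquad\mathcal H(0)\geq\frac\gamma{l\cosh(\pi/l)} .
$$
The negative term is linear in $\gamma$ and the first positive term is quadratic. Choosing first $\gamma$ and then $\epsilon$ small makes the expression in braces negative. Since $f(0)=T_\tau b(a,0)$, the point $a_0$ is resolved. This is a contradiction. ∎

### 7.4. A Hölder Bound for the Functional

**Proposition 7.3** *Under the hypotheses of Theorem 4.1(i), there are $C$ and $\kappa\in(0,1]$ such that $|\dot\phi(b)|\leq C\varepsilon(b)^\kappa$ for every difference $b$ of two elements of $\Lambda$.*

**Proof**: It suffices to show that $|\dot\phi(b)|\leq Ce^{-cL}$ when such a $b$ lies in $\mathcal B(L)$ and $L$ is large.

Subtract a constant from $r$ and multiply by a smooth cutoff equal to one near $K$. This changes neither $\dot\phi(b)$ nor the wave front set over $K$. By Proposition 7.2(ii), we may thus assume that $r$ has compact support disjoint from $\mathcal U$. Let $E$ be a compact neighborhood of this support, also disjoint from $\mathcal U$.

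Put $\delta=e^{-\theta L}$, with $\theta>0$ chosen below. Let $r_\delta$ be the convolution of $r$ with a standard mollifier supported in the ball of radius $\delta$. Assumption 1(iv) and $|b|\leq B$ give
$$
\Big|\int(r-r_\delta)b\Big|\leq C\delta^\varsigma .\tag{8}
$$

Let $\tau_0=c_0L$, with $c_0$ small, and let $\tau(\eta)=\max\{\tau_0,|\eta|\}$. With $z=\alpha-\beta$, I claim that
$$
r_\delta(\alpha)=(2\pi)^{-d}\int\!\!\int e^{i\eta\cdot z-\tau(\eta)|z|^2/4}\Big(1+\frac i4z\cdot\nabla\tau(\eta)\Big)r_\delta(\beta)\,d\beta\,d\eta .\tag{9}
$$
This is a variant of the inversion formula of Baouendi, Chang and Treves (1983). To prove it, put $E_\mu=e^{i\eta\cdot z-\mu\tau(\eta)|z|^2}$ for $0\leq\mu\leq1/4$. Direct differentiation gives
$$
\partial_\mu\{E_\mu(1+i\mu z\cdot\nabla\tau)\}=\operatorname{div}_\eta(i\tau zE_\mu).
$$
After integration against $r_\delta(\beta)\,d\beta$, both expressions being differentiated decay faster than any power of $|\eta|$, uniformly in $\mu$. Indeed, each integration by parts in $\beta$ gains a factor $|\eta|^{-1}$ and costs $O(\tau^{1/2}+\delta^{-1})$. The double integral is therefore independent of $\mu$, and at $\mu=0$ it is Fourier inversion.

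Next use the identity
$$
e^{-\tau|\alpha-\beta|^2/4}=(\tau/\pi)^{d/2}\int e^{-\tau|\alpha-a|^2/2-\tau|\beta-a|^2/2}\,da .
$$
Write $\xi=\eta/\tau(\eta)$, $Tu=T_{\tau(\eta)}u(a,\xi)$ and $T'u=\int(\alpha-a)\,p_{\tau(\eta),a,\xi}\,u$. Then (9) gives $\int r_\delta b=(2\pi)^{-d}\int\mathcal R(\eta)\,d\eta$, where
$$
\mathcal R(\eta)=(\tau/\pi)^{d/2}\int\Big\{Tb\,\overline{Tr_\delta}+\frac i4\nabla\tau\cdot\big(T'b\,\overline{Tr_\delta}-Tb\,\overline{T'r_\delta}\big)\Big\}\,da .
$$
Three elementary facts will be used.

- $\int(|Tu|+|T'u|)\,da\leq C\int|u|$.
- By (7) and Cauchy's estimate, $|T'u|$ is at most $C$ times the supremum of $|T_\tau u|$ within distance $1/\tau$ of $(a,\xi)$.
- $Tr_\delta$ is an average of $T_\tau r(a',\xi)$ over $|a'-a|\leq\delta$.

*Low frequencies: $|\eta|<\tau_0$.* Here $\tau=\tau_0$ and $\nabla\tau=0$. For $a\in E$, (6) gives $|Tb|\leq Ce^{-c\tau_0}$, provided $c_0$ is small. For $a\notin E$, the support of $r_\delta$ gives $|Tr_\delta|\leq Ce^{-c\tau_0}$. This range contributes $O(e^{-cL})$.

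*Middle frequencies: $\tau_0<|\eta|\leq\delta^{-4}$.* Here $\tau=|\eta|$ and $|\xi|=1$. By hypothesis, each point of $K\times\{|\xi|=1\}$ has a neighborhood on which either $T_\tau r$ is negligible or (3) holds. Take a finite subcover. For some $\delta_1>0$, it contains within a single member the $\delta_1$-ball about any $(a,\xi)$ with $|\xi|=1$ and $\operatorname{dist}(a,K)\leq\delta_1$. When $\operatorname{dist}(a,K)>\delta_1$, both $Tb$ and $T'b$ are negligible. For large $L$, the three facts give
$$
|\mathcal R(\eta)|\leq C|\eta|^C(e^{-L}+e^{-c|\eta|}).
$$
This range contributes $O(\delta^{-C}e^{-L}+e^{-cL})$, with an exponent $C$ that does not depend on $\theta$.

*High frequencies: $|\eta|>\delta^{-4}$.* Integrating by parts $2d+2$ times in (9) gives $|\mathcal R(\eta)|\leq C|\eta|^{-d-1}$. This range contributes $O(\delta^4)$.

Add these bounds to (8) and choose $\theta$ small. ∎

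The constants in Proposition 7.3 depend on $r$ only through its supremum, the constants in Assumption 1(iv), a compact set disjoint from $\mathcal U$ that contains its support, and the neighborhoods and constants in the decay of $T_\tau r$. They are uniform over any family that shares these data.

### 7.5. Proofs of the Theorems

The observation $Z$ lies in a bounded subset of $\mathbb R^N$ for some $N$. Partitioning this set into cubes of side $h$ gives $\mathbb E_\lambda\|\mathbb P_n-\mathbb P_\lambda\|_{BL}\leq C\{h+(nh^N)^{-1/2}\}$. Take $h=n^{-1/(N+2)}$. The definition of $\hat\lambda$ and the triangle inequality then yield
$$
\sup_{\lambda\in\Lambda}\mathbb E_\lambda\,\varepsilon(\hat\lambda-\lambda)\leq Cn^{-1/(N+2)}.\tag{10}
$$

**Proof of Theorem 4.1**: (i) The polynomial rate follows from Proposition 7.3, (10) and Jensen's inequality.

Now let $\lambda_0$ and $\lambda_0+b$ lie in $\Lambda$. The measure $\mathbb P_b$ has total mass zero, and its part singular to $\mathbb P_{\lambda_0}$ is nonnegative. Hence $\varepsilon(b)\leq\|\mathbb P_b\|_{TV}\leq2\|Sb\|$. Proposition 7.3 therefore bounds $I_{\phi,1/\kappa}(\lambda_0)$ away from zero, uniformly in $\lambda_0$.

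(ii) Let $\alpha_0\in K^\circ$, $\xi_0\neq0$ and $(\alpha_0,\xi_0)\notin\Gamma$. Take $u_\tau$ as in (2), with $Q\subset K^\circ$. Let $v_\tau$ be its real or its imaginary part, and put
$$
b=\epsilon\,\tau^{-\ell}\Big(v_\tau-\zeta\int v_\tau\Big/\!\int\zeta\Big).\tag{11}
$$
The derivatives of $u_\tau$ of order at most $\ell$ are $O(\tau^\ell)$. For a small fixed $\epsilon>0$, therefore, $|b|\leq\lambda_0$, and $\lambda_0+b$ lies in any prescribed neighborhood of $\lambda_0$ in $\Lambda$. Then $|Sb|\leq1$, and Lemma 7.2 gives
$$
\|Sb\|^2\leq\|\mathbb P_b\|_{TV}\leq C_2e^{-c_2\tau}.\tag{12}
$$
If $nC_2e^{-c_2\tau}\leq1$, the laws of the sample under $\lambda_0$ and $\lambda_0+b$ have overlap at least $1/2$. Any estimator then satisfies
$$
\max_{\lambda\in\{\lambda_0,\lambda_0+b\}}\mathbb E_\lambda|\hat\phi-\phi(\lambda)|\geq|\dot\phi(b)|/4 .\tag{13}
$$

Suppose that one of the two conclusions of (ii) fails. If $I_{\phi,\rho}(\lambda_0)>0$, then (12) makes $\dot\phi(b)$ negligible. If some estimator has a polynomial rate near $\lambda_0$, then (13) with $n=\lfloor e^{c_2\tau}/C_2\rfloor$ does the same. In either case, Lemma 7.2(i) shows that $\int ru_\tau$ is negligible.

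Apply this with $\omega(\alpha)=\xi_0\cdot\alpha$ and $H_\tau(z)=e^{-i\tau\xi\cdot a-\tau(z-a)^2/2}$, where $a\in Q_2$. Then $u_\tau=\zeta p_{\tau,a,\xi}$. The integral $\int r(1-\zeta)p_{\tau,a,\xi}$ is also negligible, so $(\alpha_0,\xi_0)\notin WF(r)$. This holds for every such pair, which contradicts the hypothesis of (ii). ∎

**Proof of Corollary 4.1**: Suppose that (P) holds. Each $\alpha\in\mathcal A$ is interior to some $K$. Theorem 4.1(ii), applied to the corresponding $\mathcal X'$, shows that each singular direction at $\alpha$ is visible from some $x\in\overline{\mathcal X'}\subset\mathcal X$. In design (c), it shows that there is no singular direction.

For the converse, note that $\Omega=K$ for every nonempty $\mathcal X'$. In design (c), Theorem 4.1(i) applies at once. In designs (a) and (b), the rank condition makes $(\alpha,t,x)\mapsto(\alpha,\partial_\alpha m(x,\alpha)^\top t)$ a submersion. The pairs over $\mathcal A$ that are strictly visible from $\mathcal X'$ therefore form an open set. As $\mathcal X'$ increases to $\mathcal X$, these sets cover the compact set $WF(r)\cap(K\times\{|\xi|=1\})$. One of them contains it, and Theorem 4.1(i) applies. ∎

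**Proof of Theorem 4.2**: (i) In (2), take $\omega=s-s_0$, $\xi=\xi_0$ and $H_\tau=\chi_\tau$, where $\chi$ is supported in $Q_2$ and $\chi(\alpha_0)=1$. Define $b$ by (11), using the imaginary part. By the coarea formula,
$$
\int1(s\leq s_0)\,v_\tau=\int_{-\infty}^0\sin(\tau y)\,g_\tau(y)\,dy,\qquad g_\tau(y)=\int_{\{s=s_0+y\}}\frac{\zeta\chi_\tau}{|\nabla s|} .
$$
The functions $g_\tau$ have a common compact support and two uniformly bounded derivatives. Moreover, $g_\tau(0)$ has a positive limit. Two integrations by parts show that the integral equals $-g_\tau(0)/\tau+O(\tau^{-2})$. Hence $|\dot\phi(b)|\geq c\tau^{-\ell-1}$ for large $\tau$. Take $\tau=c_2^{-1}\log(C_2n)$ in (13).

For the other two parts, let $r$ be $1(s\leq s_0)$ times a smooth cutoff that equals one near $K$ and is supported in a sufficiently small neighborhood of $K$. Since $\nabla s\neq0$ on $\mathcal M$,
$$
\int|r(\alpha+h)-r(\alpha)|\,d\alpha\leq C|h|\qquad\text{uniformly in }s_0\in\mathcal J .\tag{14}
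$$

(ii) Here $\mathcal U$ is empty. Let $b\in\mathcal B(L)$ be a difference of elements of $\Lambda$, with $L$ large, and put $\tau=c_0L$ with $c_0$ small. For $|\xi|\leq1$, (6) gives $|T_\tau b(a,\xi)|\leq Ce^{-\tau/4}$. Also, $|T_\tau b(a,\xi)|\leq2e^{-\tau\operatorname{dist}(a,K)^2/2}$. The identity
$$
\int e^{i\tau\xi\cdot a}\,T_\tau b(a,\xi)\,da=(2\pi/\tau)^{d/2}\int e^{i\tau\xi\cdot\alpha}b(\alpha)\,d\alpha
$$
therefore shows that the Fourier transform of $b$ is negligible on $\{|\eta|\leq\tau\}$.

Let $k$ be a real even Schwartz function whose Fourier transform equals one on $\{|\eta|\leq1/2\}$ and vanishes off $\{|\eta|\leq1\}$. Put $k_\tau=\tau^dk(\tau\,\cdot)$. The product of the Fourier transforms of $r-r*k_\tau$ and $b*k_{\tau/2}$ vanishes, so
$$
\int rb=\int(r*k_\tau)\,b+\int(r-r*k_\tau)(b-b*k_{\tau/2}).
$$
The first term is negligible by Parseval's identity. In the second term, the first factor has $L_1$ norm $O(\tau^{-1})$ by (14). The second factor is uniformly $O(\tau^{-\ell})$, by Taylor's formula and the vanishing moments of $k$. Thus $|\int rb|\leq CL^{-\ell-1}$, uniformly in $s_0\in\mathcal J$.

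Take $L=(\log n)/(2N+4)$. By (10) and Markov's inequality, $\hat\lambda-\lambda\in\mathcal B(L)$ outside an event of probability $O(n^{-1/(2N+4)})$. On that event the error is at most one.

(iii) Let $\alpha_0\in K$ and $|\xi_0|=1$, with $(\alpha_0,\xi_0)\notin\Gamma_+$. If $s(\alpha_0)\notin\mathcal J$, then $r$ is constant on a neighborhood of $\alpha_0$ that does not depend on $s_0$, and Lemma 7.2(i) applies. Otherwise $\alpha_0\in\mathcal M$, so $\xi_0$ is not proportional to $\nabla s(\alpha_0)$, and Lemma 7.2(ii) applies with $h=s$. In both cases $T_\tau r$ is negligible near $(\alpha_0,\xi_0)$, uniformly in $s_0\in\mathcal J$.

The supports of the functions $r$ lie in one compact subset of $\{s\leq\max\mathcal J\}$. That set is disjoint from $\mathcal U$, because $\mathcal U\subset K\setminus\Omega$. Together with (14), this makes Proposition 7.3 uniform in $s_0\in\mathcal J$. Jensen's inequality and (10) finish the proof. ∎
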